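# An Approximation Scheme for Multi-Echelon Lot-Sizing with Back Orders: Stationary Costs, Bounded Cost Ratios, and Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

We consider uncapacitated lot-sizing in acyclic production and distribution networks, with arbitrary deterministic demands over a finite horizon. Ordering costs are fixed charges, holding and back order costs are linear, all cost parameters are stationary, and echelon holding costs are nonnegative. Our guarantees depend on a ratio $\rho$ that compares the back order rate of a product with the holding rates of the product and its raw materials.

We show that, within a factor of $1+\varepsilon$, the problem reduces to subproblems whose number of periods depends only on $\varepsilon$ and $\rho$. For bounded $\rho$, this gives an efficient polynomial-time approximation scheme on networks of bounded treewidth, including distribution trees of any depth. It also gives an $O(\rho\log\rho)$-approximation algorithm on all acyclic networks. Neither restriction of the scheme can be dropped unless P = NP. In particular, without back orders the problem is APX-hard on three-echelon trees with a single constant holding rate. Under the exponential time hypothesis, the doubly exponential dependence of the scheme on $1/\varepsilon$ is also unavoidable.

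*Key words:* approximation schemes; inventory models; multi-echelon systems; back orders

## 1. Introduction

Dynamic lot-sizing in multi-echelon networks goes back to Veinott [23] and Zangwill [24]. There are $N$ items, which form the nodes of a directed acyclic graph, and there are $T$ periods. An arc $(u,v)$ means that each unit of $v$ consumes $a_{uv}>0$ units of its *supplier* $u$. Items with no supplier, called *sources*, are bought outside.

An order of item $v$ costs $K_v\ge0$, whatever its size, and is filled at once from the stock of its suppliers. Holding one unit of $v$ for one period costs $h_v>0$. We make the usual assumption that the *echelon holding rates*
$$e_v=h_v-\sum_u a_{uv}h_u$$
are nonnegative. Any item may face an external demand $d_{vt}\ge 0$ in period $t$. External demand may be met late, at a cost of $b_v>0$ per unit and period, but it must be met by period $T$. There is no initial stock. We seek a policy of minimum total cost, and denote this cost by OPT.

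For a path from a source $u$ to $v$, multiply $h_u$ by the coefficients $a$ along the path. Let $w_v$ be the least such product. It is the rate for holding the cheapest raw ingredient of one unit of $v$. The *cost ratio* of the instance is
$$\rho=\max_{v\text{ with external demand}}\ \frac{h_v+b_v}{\min\{w_v,b_v\}}\ \ge 2 .$$

In a *distribution tree* there is one source, every other item has one supplier, and $a\equiv1$. Here $w_v$ is the holding rate of the root. The two-echelon case is the one-warehouse multiretailer problem.

A distribution tree with equal holding rates is equivalent to the joint replenishment problem (JRP) with tree ordering costs [7], also known as multilevel aggregation [5]; see §2.1. The classical JRP is the case of a star. In these models, item-dependent holding rates can be equalized by a change of units, and $\rho=1+\max_i\max\{b_i/h_i,h_i/b_i\}$.

A bound on $\rho$ does not restrict the demands, the ordering costs, the number of echelons, or the number of customers of an item. It does imply that fewer than $\rho$ paths lead from the sources to any one item. Thus assembly systems with very many raw materials per product have large $\rho$.

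**Earlier work.** Arkin et al. [2] proved that the JRP, and hence the distribution problem, is NP-hard. Levi, Roundy, and Shmoys [16] gave primal-dual 2-approximation algorithms for the assembly problem and for the JRP, the latter also with back orders. They raised the question of an approximation scheme. Later work obtained a guarantee of 1.8 for the one-warehouse multiretailer problem [17] and 1.791 for the JRP [6], and constant guarantees for the former with back orders [11].

For tree ordering costs of arbitrary depth and no back orders, the best published guarantee we know is $2+\varepsilon$, obtained by adapting [16] (see [5]). When holding and back order rates coincide, the constant-factor algorithm of Svitkina and Tardos [22] for hierarchical facility location applies.

Most of these results allow more general holding costs than we do, and in that generality the JRP is APX-hard [18]. For linear costs, Bienkowski et al. [6] noted that a scheme had not been ruled out. Schemes for the JRP have been given under stationary demand [19, 20, 21] and under bounded demand and cost parameters [10]. We know of no published scheme for distribution trees of arbitrary depth with arbitrary demands.

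**Our results.** All of the following concern the model defined above.

- On networks whose underlying undirected graph has treewidth at most $k$, a policy of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time $2^{k(\rho/\varepsilon)^{O(\rho/\varepsilon)}}$ times a fixed polynomial in the input size (Theorem 4.1).
- On every acyclic network there is a polynomial-time $O(\rho\log\rho)$-approximation algorithm (Theorem 5.1).
- If back orders are forbidden, or if $\rho$ may be polynomially large, the problem is APX-hard on three-echelon distribution trees with $h\equiv1$ (Theorem 6.1). It follows that multilevel aggregation with linear waiting costs has no approximation scheme unless P = NP.
- If the treewidth is unrestricted, the problem is APX-hard with $\rho=7$ and $T=4$ (Theorem 6.2).
- Under the exponential time hypothesis (ETH) [14], no scheme runs in time $2^{2^{o(1/\varepsilon)}}$ times a polynomial, even on stars with $\rho=12$ (Theorem 6.3).

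Our method resembles hierarchical production planning [12]. One subproblem chooses the months of a year in which each item is ordered, another chooses the days within a given month, and so on. These subproblems appear to be coupled, because the plan for a month should depend on which items are ordered in that month. The main observation is that they can be solved independently. We plan each month as if every item were ordered in it, and make the first order of each item free. A demand that is really served from far away then distorts the plan very little, because back orders cap its cost within the month.

The analysis uses three known ideas: randomly shifted hierarchical partitions (Arora [3]), the shifting technique [4, 13] applied to time scales, and the treatment of badly cut clients by means of a reference solution (Cohen-Addad et al. [8]). We extend the last of these from single facilities to networks of dependent orders.

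In §2 we present the decomposition, and in §3 we turn it into a step that improves any given policy. In §§4 and 5 we derive the two algorithms. The lower bounds are proved in §6.

## 2. A decomposition framework

### 2.1. Plans and routes

An item is *upstream* of $v$ if it has a directed path to $v$; this includes $v$ itself. We delete all items that are not upstream of a positive demand, so every remaining item must be ordered at least once.

A *demand point* $j$ has an item $v_j$, a period $t_j$, a quantity $d_j$, and a back order rate $b_j$. We put $g_j=h_{v_j}+b_j$. Intervals consist of integers, and the length of an interval $I$ is $|I|=\max I-\min I$. Logarithms are to base 2.

A *plan* $S$ specifies a set $S_v$ of order periods for each item. Let $\Pi_v$ be the set of directed paths that end at $v$, including the trivial path $(v)$. For a path $\pi$ that starts at $u$, let $e_\pi$ be $e_u$ times the product of the coefficients $a$ along $\pi$. By induction in topological order,
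$$\sum_{\pi\in\Pi_v}e_\pi=h_v. \tag{1}$$

A *route* for $j$ consists of a delivery period $\tau\ge t_j$ and, for each $\pi\in\Pi_{v_j}$, an order period $r_\pi$ of the first item of $\pi$. We require that $r_{(v_j)}\le\tau$, and that $r_{u\pi}\le r_\pi$ whenever the path $u\pi$ extends $\pi$ by a supplier $u$. By the standard echelon accounting (see [16, §5.1]), the holding and back order cost of the route per unit is
$$c=b_j(\tau-t_j)+\sum_{\pi}e_\pi(\tau-r_\pi). \tag{2}$$
Because there are no capacities, each demand point may use a cheapest route. Hence $\operatorname{cost}(S)$ is $\sum_vK_v|S_v|$ plus the cost of these routes, and OPT is the least cost of a plan.

Let $p_v(\tau)$ be the latest order of $v$ no later than $\tau$, or $-\infty$ if there is none. For a given $\tau$, it is best to use the *latest route*. This route assigns to $\pi=(u_0,\dots,u_q)$ the period
$$s_\pi(\tau)=p_{u_0}(p_{u_1}(\cdots p_{u_q}(\tau))).$$
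Its cost and its earliest period can be computed by recursion in topological order.

The *window* of a route is the smallest interval $W$ that contains $t_j$, $\tau$, and all $r_\pi$. Its right end is $\tau$. Its left end is either $t_j$ or $r_\pi$ for a path $\pi$ from a source, and such a path has $e_\pi\ge w_{v_j}$. Therefore
$$g_j|W|/\rho\ \le\ \min\{w_{v_j},b_j\}\,|W|\ \le\ c\ \le\ g_j|W|. \tag{3}$$
If $u$ is upstream of $v$, then $h_u/w_u\le h_v/w_v$. Hence every item satisfies
$$h_u/w_u\le\rho-1. \tag{4}$$
By (1) and (4), fewer than $\rho$ paths lead from the sources to any item.

We say that $S$ *supplies $v$ within* an interval $J$ if periods $(r_\pi)_{\pi\in\Pi_v}$ as above can be chosen in $J$. In that case $S$ also supplies every upstream item within $J$. Moreover, every demand point of $v$ with its period in $J$ has a route whose window lies in $J$.

We allow orders outside $[1,T]$ temporarily. Moving every period to the nearest point of $[1,T]$ preserves routes and does not increase (2).

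Finally, consider a distribution tree with $h\equiv1$. Only the root has a positive echelon rate, so moving each order back to the root order that feeds it does not increase the cost. We may then assume that the plan is *nested*, that is, $S_v\subseteq S_u$ for each arc $(u,v)$. A unit of demand in period $t$, served by an order in period $s$, costs $(t-s)^++b_v(s-t)^+$. This is the JRP with tree ordering costs.

### 2.2. Calendars and block problems

Fix an integer $m\ge1$ and let $B=2^m$. A *calendar* is determined by two numbers, $\sigma$ and $\theta$. Given $\sigma\in\{1,\dots,m\}$, set
$$L_0=1,\qquad L_\ell=2^{\sigma+(\ell-1)m}\quad(\ell\ge1),$$
and let $H$ be the least index with $L_H\ge2T$. Given $\theta\in\{0,\dots,L_{H-1}-1\}$, the *top cell* is $[1-\theta,L_H-\theta]$, which contains $[1,T]$.

For $0\le\ell\le H$, divide the top cell into consecutive *level-$\ell$ cells* of $L_\ell$ periods each. A *block* is a cell of some level $\ell+1\ge1$. Its *subcells* are the at most $B$ level-$\ell$ cells that it contains. There are at most $2Tm$ calendars, and each has fewer than $2TB$ blocks.

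Consider a block $Q$ with subcells of level $\ell$, and identify each subcell with its first period. A *block plan* $Y$ assigns to every item a nonempty set $Y_v$ of subcells, such that
$$\min Y_u\le\min Y_v\qquad\text{for each arc }(u,v). \tag{5}$$

A demand point $j$ with $t_j\in Q$ is *settled* if all items upstream of $v_j$ order in the subcell containing $t_j$. Its *charge* is then zero. Otherwise, its charge is $g_j(L_\ell-1)$ plus the unit cost of its cheapest route in $Y$, with $t_j$ replaced by its subcell. By (5), the first orders of the items always provide a route. Hence
$$\text{the charge of }j\text{ is at most }g_jL_{\ell+1}. \tag{6}$$
The *block problem* is to minimize
$$F_Q(Y)=\sum_vK_v(|Y_v|-1)+\sum_{j:\,t_j\in Q}d_j\cdot(\text{charge of }j).$$

Given a block plan $Y^Q$ for every block, we *compose* them as follows. The top cell is *active* for every item. A subcell of $Q$ is active for $v$ if $Q$ is active for $v$ and the subcell belongs to $Y^Q_v$. Item $v$ is ordered in its active level-0 cells.

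### 2.3. Analysis of the decomposition

The next two lemmas hold for any collection of demand points in $[1,T]$.

**Lemma 2.1.** *The composed plan $S$ supplies every item within the top cell, and*
$$\operatorname{cost}(S)\le\sum_vK_v+\sum_QF_Q(Y^Q).$$

*Proof.* The cells active for $v$ form a tree whose leaves are $S_v$. Hence $|S_v|\le1+\sum_Q(|Y_v^Q|-1)$.

For a cell $C$, let $f_v(C)$ be the period reached from $C$ by repeatedly descending to the first subcell chosen for $v$. If $C$ is active for $v$, then $f_v(C)\in S_v$. By (5) and induction on the level, $f_u(C)\le f_v(C)$ for each arc $(u,v)$. Taking $C$ to be the top cell proves the first claim.

Consider a demand point $j$. If it is settled in every block containing $t_j$, then all upstream items order in period $t_j$, and its cost is zero.

Otherwise, let $Q$ be the largest block containing $t_j$ in which $j$ is not settled, and let $\ell$ be the level of its subcells. Then $Q$ is active for all items upstream of $v_j$. Take the cheapest route of $j$ in $Y^Q$. Replace each order of an item $u$ in a subcell $C$ by $f_u(C)$, and deliver in the last period of the delivery subcell. This is a route in $S$. Each difference in (2) grows by at most $L_\ell-1$, so by (1) the route costs at most the charge of $j$ in $Q$. □

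An interval is *split at level $\ell$* if it is not contained in a single level-$\ell$ cell. Let $\lambda(I)$ be the largest $L_\ell$ with $\ell\ge1$ such that $I$ is split at level $\ell$, or zero if there is none. The function $\lambda$ is monotone under inclusion. If $I\cap I'\ne\emptyset$, then $\lambda(I\cup I')=\max\{\lambda(I),\lambda(I')\}$.

**Lemma 2.2.** *Let $S$ be a plan in $[1,T]$ with all $S_v$ nonempty. There are block plans $Y^Q$ with the following properties.*

*(a) For each item $v$, $\ 1+\sum_Q(|Y^Q_v|-1)\le|S_v|$.*

*(b) Suppose that $j$ has a route in $S$ with unit cost $c$ and window $W\subseteq[1,T]$. Then $j$ is settled in every block that has a subcell containing $W$, and its charges over all blocks sum to at most $c+4g_j\lambda(W)$.*

*Proof.* Fix $Q$, and let $Z_v$ be the set of its subcells that meet $S_v$. Process the items in topological order. Let $x_v$ be the largest value of $\min Y_u$ over the suppliers $u$ of $v$, or the first subcell if $v$ is a source. Set
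$$Y_v=\{\max\{z,x_v\}:z\in Z_v\}\ \text{ if }Z_v\ne\emptyset,\qquad Y_v=\{x_v\}\ \text{ otherwise.}$$
Then (5) holds, and $|Y_v|-1\le(|Z_v|-1)^+$. The cells that meet $S_v$ form a tree with $|S_v|$ leaves, so the right-hand sides sum to $|S_v|-1$ over all blocks. This proves (a).

Consider a route contained in $Q$. We claim that if $\pi$ starts at $v$, then the subcell of $r_\pi$ belongs to $Y_v$. By induction, for each supplier $u$ of $v$, the subcell of $r_{u\pi}$ belongs to $Y_u$. Because $r_{u\pi}\le r_\pi$, the subcell of $r_\pi$ is no earlier than $x_v$. It lies in $Z_v$, and so it lies in $Y_v$. This proves the claim, and with it the first part of (b).

If $|W|=0$, all charges vanish. Otherwise, let $\ell$ be the highest level at which $W$ is split. Blocks whose subcells have higher level charge nothing. The block containing $t_j$ whose subcells have level $\ell$ contains $W$. By the claim, the rounded route is available there, and the charge is at most $c+2g_j(L_\ell-1)\le c+2g_j\lambda(W)$. By (6), the smaller blocks charge at most $g_j(L_1+\dots+L_\ell)\le2g_j\lambda(W)$ in total. □

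A *random calendar* is obtained by choosing first $\sigma$ and then $\theta$ uniformly. Call an interval $I$ *$r$-bad* if $\lambda(I)>r|I|$.

**Lemma 2.3.** *Fix an interval $I\subseteq[1,T]$ and a power of two $r$. For a random calendar,*
$$\Pr[I\text{ is }r\text{-bad}]\le\frac1r,\qquad \mathbb E\big[\lambda(I)\,\mathbf 1\{I\text{ is not }r\text{-bad}\}\big]\le\frac{2+\log r}{m}\,|I|.$$

*Proof.* We may assume that $|I|\ge1$. Given $\sigma$, the interval is split at level $\ell$ with probability at most $|I|/L_\ell$. An $r$-bad interval is split at the lowest level with $L_\ell>r|I|$, which gives the first bound.

For each $i\ge1$, the number $2^i$ is one of the $L_\ell$ with probability at most $1/m$. The expectation is therefore at most
$$\frac1m\sum_{i\ge1:\ 2^i\le r|I|}\min\{2^i,|I|\}\le\frac{2+\log r}{m}\,|I|.\qquad\square$$

## 3. The improvement step

The lemmas above would suffice if the windows of an optimal plan were never bad. Bad windows are rare, but their charges can be very large. We control them with a feasible *reference plan* $A$ in $[1,T]$.

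Delete from $A$ any order that cannot be fed from the sources. The *predecessors* of an order $x=(v,s)$ of $A$ are the orders $(u,p_u(s))$ of $A$, over all suppliers $u$ of $v$. Let $W_x$ be the smallest interval containing the periods of $x$ and of all orders reachable from $x$ through predecessors.

For each demand point $j$, fix a cheapest route in $A$ that is a latest route. Let $W_j$ be its window, and let $x_j$ be its order of item $v_j$. The *orders of $j$* are $x_j$ and those reachable from it. Note that $W_y\subseteq W_x$ if $y$ is reachable from $x$, and that $W_{x_j}\subseteq W_j$.

Let $\mathcal B$ be a set of orders of $A$, and write $K(\mathcal B)$ for their total ordering cost. We define the *frontier* of an order recursively. If $x\notin\mathcal B$, then $\operatorname{Fr}(x)=\{x\}$. If $x\in\mathcal B$, then $\operatorname{Fr}(x)$ is the union of the frontiers of the predecessors of $x$. By induction, $|\operatorname{Fr}(x)|$ is at most the number of paths from the sources to the item of $x$. In particular, it is less than $\rho$.

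**Lemma 3.1.** *Let $S$ be a plan. Suppose that for each order $y\notin\mathcal B$ of $A$, we have an interval $J_y$ that contains the period of $y$ and within which $S$ supplies the item of $y$. For $x\in\mathcal B$, set*
$$J_x=W_x\cup\bigcup_{y\in\operatorname{Fr}(x)}J_y.$$
*Then $J_x$ is an interval. By adding orders of cost at most $K(\mathcal B)$ to $S$, we obtain a plan that supplies the item of every order $x$ of $A$ within $J_x$.*

*Proof.* Each $J_y$ in the union meets $W_x$, so $J_x$ is an interval. For each $x=(v,s)\in\mathcal B$, add an order of $v$ in period $\max J_x$. The interval $J_x$ contains $J_y$ for every predecessor $y$ of $x$. By induction in topological order, each supplier of $v$ is supplied within $J_x$. The new order then supplies $v$ within $J_x$. □

Fix a power of two $R\ge4$. Given $A$ and a calendar, the improvement step proceeds as follows.

*Step 1.* Let $\mathcal B$ be the set of orders $x$ of $A$ for which $W_x$ is $R$-bad. Call a demand point $j$ *broken* if $W_j$ is $R^2$-bad.

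*Step 2.* Remove each broken demand point $j$. For each $(u,s)\in\operatorname{Fr}(x_j)$, add a *proxy* demand point for item $u$ in period $s$, with quantity $d_jg_j/w_u$ and back order rate $w_u$.

*Step 3.* Solve all block problems optimally for the modified demands, and compose the solutions into a plan $S$.

*Step 4.* For each $y\notin\mathcal B$, let $J_y$ be a shortest interval that contains the period of $y$ and within which $S$ supplies the item of $y$. Add the orders given by Lemma 3.1, move all orders into $[1,T]$, and call the result $A'$.

### 3.1. Analysis of the improvement step

**Lemma 3.2.** *The plan $A'$ is feasible for the original demands. For a random calendar,*
$$\mathbb E[\operatorname{cost}(A')]\le\Big(1+\frac{16\rho\log R}{m}\Big)\mathrm{OPT}+\frac{11\rho^3}{R}\big(\mathrm{OPT}+\operatorname{cost}(A)\big).$$

*Proof.* Fix an optimal plan $S^*$, and let $c_j^*$ and $W_j^*$ be the unit cost and window of the route of $j$ in it. Put
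$$Z=\mathrm{OPT}+\operatorname{cost}(A),\qquad E_j=|W_j|+|W_j^*|,\qquad \Gamma=\sum_jd_jg_jE_j,$$
where the sum is over the original demand points. By (3), $\Gamma\le\rho Z$.

*Restoring the original demands.* Let $\operatorname{cost}'(S)$ be the cost of $S$ for the modified demands. After the orders of Step 4 are added, a broken demand point $j$ has a route within $W_j\cup J_{x_j}$. By (3), its cost is at most
$$d_jg_j\Big(|W_j|+\sum_{y\in\operatorname{Fr}(x_j)}|J_y|\Big).$$
By the middle inequality of (3) and the choice of $J_y$, the proxy of $j$ at $y$ costs at least $d_jg_j|J_y|$ in $S$. Hence
$$\operatorname{cost}(A')\le\operatorname{cost}'(S)+K(\mathcal B)+\sum_{j\text{ broken}}d_jg_j|W_j|. \tag{7}$$
By Lemma 2.3, the last two terms have expectation at most $Z/R+\Gamma/R^2$.

*A comparison plan.* For each order $x$ of $A$, let $I_x$ be a shortest interval that contains $W_x$ and within which $S^*$ supplies the item of $x$. These intervals lie in $[1,T]$ and do not depend on the calendar. If $x$ is an order of $j$, then $W_j\cup W_j^*$ is a candidate for $I_x$, because both windows contain $t_j$. Thus $|I_x|\le E_j$.

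Let $\mathcal B^*$ be the set of orders $x$ for which $I_x$ is $R$-bad. Then $\mathbb E[K(\mathcal B^*)]\le Z/R$. Apply Lemma 3.1 to $S^*$, the set $\mathcal B^*$, and the intervals $I_y$ for $y\notin\mathcal B^*$. This gives a plan $\hat S$ in $[1,T]$ and intervals $\hat J_x$.

If $x$ is an order of $j$, then $\hat J_x$ is the union of $W_x$ with intervals that meet $W_x$, have length at most $E_j$, and are not $R$-bad. Therefore
$$|W_j\cup\hat J_x|\le3E_j,\qquad \lambda(\hat J_x)\le\max\{\lambda(W_x),RE_j\}. \tag{8}$$

Apply Lemma 2.2 to $\hat S$ and the modified demands. By Lemma 2.1 and the optimality in Step 3, $\operatorname{cost}'(S)$ is at most the sum of three terms: the ordering cost of $S^*$, the cost $K(\mathcal B^*)$, and the quantity-weighted charges of the modified demands in these block plans.

By (3) and Lemma 2.2, a demand point with parameter $g$ that has a route in $\hat S$ within an interval $J$ has total charge at most
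$$4g\,(|J|+\lambda(J)). \tag{9}$$
For each original demand point $j$, there are three cases.

*Case 1. The point $j$ is broken.* It has fewer than $\rho$ proxies. By (4), the quantity of each proxy times its parameter $g$ is at most $\rho d_jg_j$. The proxy at $y$ has a route within $\hat J_y$. Because $y\notin\mathcal B$, we have $\lambda(W_y)\le RE_j$, and (8) gives $\lambda(\hat J_y)\le RE_j$. By (9), the proxies contribute at most
$$4\rho^2(3+R)\,d_jg_jE_j\le8\rho^2R\,d_jg_jE_j.$$
This case has probability at most $R^{-2}$. Its expected contribution over all $j$ is at most $8\rho^2\Gamma/R$.

*Case 2. The point $j$ is not broken, and $W^*_j$ is $R^3$-bad.* Use a route within $W_j\cup\hat J_{x_j}$. By (8), this interval has length at most $3E_j$ and $\lambda$-value at most $R^2E_j$. The contribution is at most $8R^2d_jg_jE_j$, and the case has probability at most $R^{-3}$. The expected total is at most $8\Gamma/R$.

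*Case 3. The point $j$ is not broken, and $W_j^*$ is not $R^3$-bad.* Use the optimal route. The contribution is at most $d_j(c_j^*+4g_j\lambda(W_j^*))$. By Lemma 2.3 and (3), the expected total is at most
$$\sum_jd_jc_j^*+\frac{4\rho(2+3\log R)}{m}\,\mathrm{OPT}\le\sum_jd_jc_j^*+\frac{16\rho\log R}{m}\,\mathrm{OPT}.$$

The ordering cost of $S^*$ and $\sum_jd_jc_j^*$ add up to OPT. The terms involving $Z$ or $\Gamma$ sum to at most $(2+9\rho+8\rho^3)Z/R$. Because $\rho\ge2$, this is at most $11\rho^3Z/R$. □

**Corollary 3.1.** *Let $0<\varepsilon\le1/4$. On any acyclic network, a plan of cost at most $(1+5\varepsilon)\mathrm{OPT}$ can be found deterministically by solving block problems with at most $B=(\rho/\varepsilon)^{O(\rho/\varepsilon)}$ subcells each. The number of block problems and the remaining work are polynomial in $B$ and the input size.*

*Proof.* Let $R$ be the least power of two with $R\ge11\rho^3/\varepsilon$, and let $m=\lceil16\rho\log R/\varepsilon\rceil$. Run the improvement step for every calendar and keep the cheapest result. By Lemma 3.2, its cost is at most $(1+2\varepsilon)\mathrm{OPT}+\varepsilon\operatorname{cost}(A)$.

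Start from the plan that orders every item in every period, which costs $T\sum_vK_v\le T\cdot\mathrm{OPT}$. After $1+\lceil\log T\rceil$ repetitions, the cost is at most
$$\Big(\frac{1+2\varepsilon}{1-\varepsilon}+\varepsilon\Big)\mathrm{OPT}\le(1+5\varepsilon)\mathrm{OPT}.\qquad\square$$

## 4. Networks of bounded treewidth

It remains to solve the block problems. Each item has fewer than $2^B$ choices, but the charge of a demand point depends on the choices of all upstream items. We first round the holding rates so that this dependence has a short description.

**Lemma 4.1.** *Let $0<\varepsilon\le1$. In polynomial time, we can find rates $h'_v\in[h_v/(1+\varepsilon),h_v]$ with nonnegative echelon rates and cost ratio at most $\rho$, such that each $\Pi_v$ contains at most $2\rho/\varepsilon$ paths with $e'_\pi>0$.*

*Proof.* Process the items in topological order. Set $h'_v=\sum_ua_{uv}h'_u$ if this sum is at least $h_v/(1+\varepsilon)$, and set $h'_v=h_v$ otherwise. The bounds on $h'_v$ follow by induction. Sources keep their rates, so each $w_v$ is unchanged and the cost ratio does not increase.

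Each new echelon rate $e'_u$ is either zero or at least $\varepsilon h_u/2$. Hence a path $\pi\in\Pi_v$ with $e'_\pi>0$ has $e'_\pi\ge\varepsilon w_v/2$. By (1) and (4), these weights sum to at most $\rho w_v$. □

**Lemma 4.2.** *For the rates of Lemma 4.1 and a network of treewidth at most $k$, where $k\ge1$, a block problem can be solved exactly in time $2^{O(k\rho^2\varepsilon^{-1}B\log B)}$ times a polynomial in its size.*

*Proof.* A *label* for $v$ consists of a nonempty set $Y_v$ and one map $s_\pi$ for each $\pi\in\Pi_v$ with $e'_\pi>0$. Each map sends subcells to subcells or to $-\infty$, and we put $s_\pi(-\infty)=-\infty$. An item has at most $2^B(B+1)^{2\rho B/\varepsilon}$ labels.

At each item $v$ we impose (5), together with the following conditions:

- $s_{(v)}=p_v$ if $e'_v>0$, where $p_v$ is determined by $Y_v$;
- $s_{\pi v}=s_\pi\circ p_v$ for each supplier $u$ and each $\pi\in\Pi_u$ with $e'_\pi>0$.

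Labelings that satisfy these conditions correspond exactly to block plans together with their latest routes.

The terms of $F_Q$ that belong to $v$ are determined by the label of $v$. Indeed, (2) involves only paths of positive weight. Paths from sources have positive weight, so the label also shows which delivery subcells are feasible. Finally, a demand point is settled exactly when its cheapest route has cost zero.

Compute a tree decomposition of width $O(k)$ in time $2^{O(k)}N$ [15]. Add to each bag the suppliers of its members. The result is still a tree decomposition, because an item shares an original bag with each of its customers. Every item has fewer than $\rho$ suppliers, so the bags have size $O(k\rho)$. Each condition and each cost term now lies within a single bag. The standard dynamic program over labelings of bags gives the stated running time. □

**Theorem 4.1.** *Consider the model of §1 with cost ratio $\rho$, on a network of treewidth at most $k$, where $k\ge1$. For $0<\varepsilon\le1$, a policy of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $2^{k(\rho/\varepsilon)^{O(\rho/\varepsilon)}}$ times a fixed polynomial in the input size.*

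*Proof.* Let $\varepsilon'=\varepsilon/7$. Round the rates by Lemma 4.1 with parameter $\varepsilon'$. This lowers the cost of each policy by a factor between 1 and $1+\varepsilon'$. Then apply Corollary 3.1 with parameter $\varepsilon'$, solving the block problems by Lemma 4.2. The guarantee is $(1+\varepsilon')(1+5\varepsilon')\le1+\varepsilon$. □

For bounded $\rho$, the case $k=1$ gives schemes for distribution trees of any depth and for the JRP with tree ordering costs, both with back orders.

## 5. General networks

For an arbitrary network we take $m=1$, so that each block has two subcells. We also replace $F_Q$ by a simpler objective $\bar F_Q$, in which every demand point that is not settled has charge $g_jL_{\ell+1}$. By (6), $F_Q\le\bar F_Q$.

**Lemma 5.1.** *If $m=1$, then $\bar F_Q$ can be minimized by one minimum cut computation.*

*Proof.* Consider binary variables $\alpha_v,\beta_v$ with $\alpha_v\le\alpha_u$ and $\beta_v\le\beta_u$ for each arc $(u,v)$. Let $P_v$ and $P'_v$ be the sums of $d_jg_jL_{\ell+1}$ over the demand points of $v$ in the first and second subcells, respectively. We minimize
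$$\sum_v\big(K_v\alpha_v\beta_v+P_v(1-\alpha_v)+P'_v(1-\beta_v)\big). \tag{10}$$

Given a block plan, let $\alpha_v$ indicate that all items upstream of $v$ order in the first subcell, and define $\beta_v$ likewise for the second. Then (10) is at most $\bar F_Q$.

Conversely, given $\alpha$ and $\beta$, let $v$ order in the first subcell if $\alpha_v=1$, and in the second if $\beta_v=1$ or $\alpha_v=0$. This is a block plan with $|Y_v|-1=\alpha_v\beta_v$, and its value $\bar F_Q$ is at most (10).

In the variables $\alpha_v$ and $1-\beta_v$, every constraint is an implication. Every nonlinear term has the form $K_v\,x(1-y)$. This is a minimum cut problem. □

**Theorem 5.1.** *For the model of §1 with cost ratio $\rho$, on any acyclic network, there is a deterministic polynomial-time $O(\rho\log\rho)$-approximation algorithm.*

*Proof.* Run the improvement step with $m=1$, minimizing $\bar F_Q$ in Step 3. Lemma 2.1 remains valid, because $F_Q\le\bar F_Q$.

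In Lemma 2.2(b), suppose that the highest level at which $W$ is split is $\ell$. The new charges sum to at most
$$g_j(2+4+\dots+2^{\ell+1})\le4g_j(|W|+\lambda(W)).$$
Thus (9) still holds. The only change in the proof of Lemma 3.2 occurs in Case 3, where $c_j^*$ is replaced by $4g_j|W_j^*|\le4\rho c_j^*$.

Let $R$ be the least power of two with $R\ge22\rho^3$. The best calendar then gives
$$\operatorname{cost}(A')\le\big(4\rho+16\rho\log R+\tfrac12\big)\mathrm{OPT}+\tfrac12\operatorname{cost}(A).$$
Repeating this $1+\lceil\log T\rceil$ times, from the same initial plan as before, proves the theorem. □

## 6. Lower bounds

Two of our reductions start from vertex cover in cubic graphs, which is APX-hard [1]. Such a graph has $n$ vertices, $3n/2$ edges, and a minimum cover of size $\nu\ge n/2$. Hence, for some constant $\gamma>0$, it is NP-hard to find a cover of size at most $\nu+\gamma n$.

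### 6.1. Unbounded cost ratio

**Theorem 6.1.** *There is a constant $\varepsilon_0>0$ such that approximation within $1+\varepsilon_0$ is NP-hard on three-echelon distribution trees with $h\equiv1$ and no back orders. The same holds if back orders are allowed at a common, polynomially bounded rate.*

*Proof.* Let $D=100n^2$, and number the periods from 0 to $2D+10n+1$. Vertex $i$ corresponds to the period $x_i=2D+10i$ and to the *zone* $[x_i-8,x_i+1]$. The zones are disjoint. The root has ordering cost 1. It has a unit demand in each of the $2n+2$ periods $0$, $D$, and $x_i\pm1$.

For each edge $\{i,j\}$ with $i<j$, the root has a child $z$ with ordering cost 1 and a unit demand in period 0. The node $z$ has two children, $p$ and $q$, each with ordering cost 2. Their demands are as follows.

| Leaf | First demand | Light demand | Heavy demand |
|---|---|---|---|
| $p$ | $1/D^2$ in period $D$ | $1/D$ in period $x_i$ | $1$ in period $x_i+1$ |
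| $q$ | $1/D^2$ in period $D$ | $1/D$ in period $x_j-1$ | $2$ in period $x_j$ |

Consider a nested plan without back orders, and let $U$ be the set of vertices $i$ such that the root orders in period $x_i$. Each demand period of the root costs at least 1, in either ordering or holding. The root therefore pays at least $2n+2+|U|$.

Fix an edge, and call $z$ *late* if it orders in $[1,D]$. The *share* of a leaf is its own ordering cost, plus the cost of its demands, plus the number of orders of $z$ in the zone of its heavy demand.

Each leaf has an order $r\le D$. If its heavy demand is not served from the zone, its share exceeds 7. Otherwise, both the leaf and $z$ order in some period $s$ of the zone, and the share already includes ordering costs of 5. A third order of the leaf raises the share to at least 7. If $r$ and $s$ are its only orders, its holding cost is at least 2, with the following exceptions, in each of which it is at least 1:

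- the leaf is $p$ and $s=x_i$, which requires $i\in U$;
- the leaf is $p$, $s=x_i+1$, and $r>0$, which requires that $z$ be late;
- the leaf is $q$, $s=x_j$, and $r>0$, which requires that $j\in U$ and $z$ be late.

In addition to the two shares, $z$ pays 1 in period 0, and at least 1 more if it is late. Thus the three nodes pay at least $15-\mathbf 1\{i\in U\}$ if $z$ is not late, and at least $15-\mathbf 1\{j\in U\}$ if it is. Add to $U$ one endpoint of each uncovered edge. In this way, a plan of cost $C$ yields a vertex cover of size at most $C-(23n+2)$.

Conversely, let $U$ be a cover. The root orders in its demand periods and in $x_i$ for each $i\in U$. Consider an edge $\{i,j\}$ with $i<j$.

- If $i\in U$, let $p$ order in $\{0,x_i\}$ and $q$ in $\{0,x_j-1\}$.
- Otherwise, let $p$ order in $\{D,x_i+1\}$ and $q$ in $\{D,x_j\}$.

Let $z$ order in period 0 and whenever a child does. The three nodes pay at most $14+20n/D$. Hence $\mathrm{OPT}\le23n+3+\nu$, and the first claim follows.

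With back order rate $100nD^2$, delaying any demand point costs at least $100n>2\,\mathrm{OPT}$. This proves the second claim. □

Demands at internal nodes can be moved to new descendants with zero ordering cost. Multiplying all demands and ordering costs by $D^2$ makes the data polynomially bounded integers. Reversing time then gives the following result.

**Corollary 6.1.** *Offline multilevel aggregation with linear waiting costs is APX-hard on trees with three levels, even with polynomially bounded integer data.*

### 6.2. Unbounded treewidth

In the three-terminal cut problem, we label the vertices of a multigraph by $1,2,3$. Terminal $i$ must receive label $i$, and we minimize the number of edges whose ends have different labels. Dahlhaus et al. [9] reduce maximum cut to this problem, using a gadget of constant size and weight for each edge. Consequently, for some $\gamma'>0$, it is NP-hard to solve it within an additive error of $\gamma'$ times the number of edges.

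**Theorem 6.2.** *The problem of §1 is APX-hard on two-echelon networks with $T=4$ and $\rho=7$.*

*Proof.* We may assume that no vertex is isolated. For each vertex $u$, let $M_u=11\deg(u)$. Create a source with $h_u=1$, $b_u=2$, $K_u=5M_u$, and demand $5M_u$ in period 4. A nonterminal also has demands $M_u$ in period 1 and $2M_u$ in period 3. If $u$ is terminal $i$, it instead has the further demand $6M_u$ in period $i$.

For each edge, create a product made from one unit of each endpoint. It has ordering cost 0, holding rate 2, back order rate $1/3$, and demands $6,3,9$ in periods $1,2,3$. Then $\rho=7$.

We may assume that products order in every period and that all sources order in period 4, since adding these orders does not increase the cost. It is then optimal for a demand for a product to wait until the first period in which both ingredients are ordered. Indeed, waiting costs at most 1 per unit, whereas any holding costs at least 1. Each product therefore costs between 0 and 11.

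Leave aside the order in period 4, and consider the sources' own costs. A nonterminal pays $9M_u$ if it has exactly one other order, wherever that order is placed, and at least $10M_u$ otherwise. Terminal $i$ pays $5M_u$ if its only other order is in period $i$, and at least $6M_u$ otherwise.

Because $M_u=11\deg(u)$, we can bring each source into the cheaper form without increasing the total cost. The period of its other order is then its label. A product costs 5 if the labels of its ingredients agree, and 11 otherwise. The total cost is thus six times the size of the cut, plus a fixed amount that is linear in the number of edges. □

### 6.3. The dependence on the accuracy

**Theorem 6.3.** *For some constant $c>0$, approximation within $1+c/\log T$ is NP-hard for the JRP with $h\equiv1$ and $b\equiv11$. Under ETH, this problem therefore has no approximation scheme with running time $2^{2^{o(1/\varepsilon)}}$ times a polynomial in the input size.*

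*Proof.* Given a cubic graph, let $T=10n+1$, and call $10i$ the *vertex period* of $i$. The root has ordering cost 1 and a unit demand in each period that is not a vertex period. (Equivalently, these demands belong to an item with zero ordering cost.) We may assume that the plan is nested and that the root orders in all these periods.

Consider an edge with vertex periods $x<x'$. Let $r\ge1$ be the largest integer with $3\cdot2^r\le x'-x$. Let $t_0<\dots<t_\kappa$ be the periods
$$x-2,\quad x-1,\quad x+2^i-1\ \ (0\le i\le r),\quad x'-2^i+1\ \ (0\le i\le r),\quad x'+1 .$$
Then $\kappa=2r+4$, and the only vertex periods in the list are $t_2=x$ and $t_{\kappa-1}=x'$. Consecutive gaps $\delta_q=t_q-t_{q-1}$ differ by a factor of at most 10. Create an item with ordering cost 11, demand 1 in period $t_0$, and demand $10/\delta_q$ in period $t_q$ for $q\ge1$.

We may assume that this item orders only in its demand periods. With the assignment of demands fixed, the cost is linear in the position of an order between consecutive demand periods, and orders outside $[t_0,t_\kappa]$ can be moved inward. No such move ends in a vertex period, because $x\pm1$ and $x'\pm1$ are in the list.

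Call an index $q\ge1$ *cheap* if the item orders in $t_{q-1}$ but not in $t_q$. A cheap index accounts for a cost of 10. Every other index accounts for at least 11, through an order, a back order, or holding over at least two gaps.

No two cheap indices are consecutive, so the item pays at least $11(\kappa+1)-\kappa/2$. This bound is attained by ordering at the even indices, which avoids $x'$. It is also attained by ordering at index 0 and at the odd indices, which avoids $x$. If the item avoids both $x$ and $x'$, all cheap indices lie in $\{1,2\}\cup\{4,\dots,\kappa-1\}$. There are then at most $\kappa/2-1$ of them.

It follows that $\mathrm{OPT}=C_0+\nu$ for a known number $C_0=O(n\log n)$, and that a plan of cost $C$ yields a cover of size at most $C-C_0$. This proves the first claim.

A scheme with the stated running time, used with $\varepsilon=c/\log T$, would solve an NP-hard problem in time $2^{n^{o(1)}}$. This contradicts ETH. □

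## 7. Conclusions

When costs are stationary and the cost ratio is bounded, decisions on different time scales can be made almost independently, in any acyclic network. What remains difficult is a problem with a constant number of periods. Theorem 6.1 shows that the ability to delay demand at a moderate price is essential here, already with three echelons.

Several questions remain open. The running time of Theorem 4.1 is far from practical, and it would be useful to know how the decomposition performs with small blocks. Our bound is doubly exponential in $\rho$, and we do not know whether blocks of $(\rho/\varepsilon)^{O(1/\varepsilon)}$ subcells would suffice. The best dependence on $\rho$ in Theorem 5.1 is also unknown. Finally, treating the first order in a block as free relies on stationary ordering costs, so time-dependent ordering costs appear to need a different argument.
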